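\documentclass[10pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{Al}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\Large\bf Beyond strong order one half for stochastic differential variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: For a stochastic differential variational inequality (SDVI) with Lipschitz data and a strongly monotone variational inequality, the Euler scheme with $N$ steps is known to have error $O(N^{-1/2})$. Under the same hypotheses, we prove that the errors $\err_N$ of a derivative-free Milstein scheme satisfy $\err_N=o(N^{-1/2})$ and $\sum_N\err_N^2<\infty$. This is sharp: up to a constant, every nonincreasing square summable sequence bounds from below, for some SDVI with affine data, the errors of all methods that sample the Brownian motion. We also obtain order $3/5$ for semialgebraic data. For smooth data and polyhedral constraints we obtain the optimal orders, $3/4$ on a uniform grid and $1$ with adaptive steps. The noise may degenerate arbitrarily. The results are applied to a diode circuit and to a bridge model.

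\section{Introduction}

A differential variational inequality couples an ordinary differential equation with a variational inequality (VI). The general theory of such systems and of their time discretization goes back to Pang and Stewart \cite{PS}; see \cite{BT} for a survey. Zhang, Chen, Huang and Li \cite{ZCHL} added It\^o noise and studied the SDVI
\begin{equation}\label{sdvi}
\left\{
\begin{aligned}
&dx(t)=f(t,x(t),u(t))dt+g(t,x(t),u(t))dB_t,\quad t\in[0,T],\quad x(0)=x_0\in\R^n,\\
&u(t)\in K,\quad \langle F(t,\omega,x(t),u(t)),v-u(t)\rangle\ge0\quad\forall v\in K.
\end{aligned}
\right.
\end{equation}
Here $B$ is an $l$-dimensional Brownian motion and $K\subset\R^m$ is nonempty, closed and convex. For Lipschitz $f,g,F$, with $F$ strongly monotone in $u$, they proved that \eqref{sdvi} has a unique solution and that the Euler scheme with $N$ steps has root mean square error $O(N^{-1/2})$ \cite[Theorems 3.1 and 4.1]{ZCHL}. Hemivariational systems in Hilbert spaces have since been treated in \cite{SZH}.

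For the Euler scheme this bound is exact. If $dx_1=dB$, $dx_2=u\,dB$ and $u=x_1$, its mean square error at time $T$ is $T^2/(2N)$. The obstacle to a better method is that the solution $S(t,x)$ of the VI is in general only Lipschitz in $x$, even when $F$ is affine. The same is then true of
\[
b(t,x)=f(t,x,S(t,x)),\qquad \sigma(t,x)=g(t,x,S(t,x)).
\]
Since the noise may be degenerate, the solution can spend all its time on the null set where $\sigma$ is not differentiable.

The Milstein-type estimates known to us all need more regularity of $\sigma$. Kruse and Wu \cite{KW} allow a Lipschitz drift, but require $\sigma$ to have a Lipschitz derivative. For scalar driftless equations, an $\alpha$-H\"older derivative gives order $(1+\alpha)/2$; see \cite{EMY}, which also contains matching lower bounds. For scalar piecewise smooth coefficients and noise that does not vanish at the kinks, M\"uller-Gronbach and Yaroslavtseva \cite{MY} obtained order $3/4$, and Yaroslavtseva \cite{Ya} obtained order $1$ with adaptive steps. In higher dimensions, Rauh\"ogger \cite[Theorem 1]{Ra} proved every order below $3/4$ when the kinks lie on $C^3$ hypersurfaces of positive reach and the noise is uniformly transversal to them. These hypotheses can fail for \eqref{sdvi} already when $K$ is a box, because the switching surfaces intersect and the noise may be tangent to them.

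Our first aim is to determine how far the bound $O(N^{-1/2})$ can be improved under the hypotheses of \cite{ZCHL} alone. Let $h=T/N$, $t_i=ih$ and $x_i=x_h(t_i)$, and let $e_1,\dots,e_l$ be the standard basis of $\R^l$. Starting from $x_h(0)=x_0$, define for $t\in[t_i,t_{i+1}]$
\begin{equation}\label{scheme}
\left\{
\begin{aligned}
x_h(t)&=x_i+b(t_i,x_i)(t-t_i)+\sigma(t_i,x_i)(B_t-B_{t_i})\\
&\quad+\sum_{j=1}^l\frac{\sigma\big(t_i,x_i+\sqrt h\,\sigma(t_i,x_i)e_j\big)-\sigma(t_i,x_i)}{\sqrt h}\int_{t_i}^t(B^j_s-B^j_{t_i})dB_s,\\
u_h(t)&=S(t,x_h(t)).
\end{aligned}
\right.
\end{equation}
This is a form of Platen's derivative-free Milstein scheme \cite[Section 11.1]{KP}. One step solves $l+1$ VIs. For $l=1$, as in both applications of \cite{ZCHL}, the last integral is $\frac12[(B_t-B_{t_i})^2-(t-t_i)]$, so the scheme uses the same samples as the Euler scheme. For $l\ge2$ it uses iterated integrals; point values of $B$ alone cannot beat $N^{-1/2}$ even for linear equations \cite{CC}. We measure the error by
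\[
\err_N=\Big(\E\sup_{0\le t\le T}\big[\|x_h(t)-x(t)\|^2+\|u_h(t)-u(t)\|^2\big]\Big)^{1/2},
\]
which controls the $L^2([0,T]\times\Omega)$ errors used in \cite{ZCHL}. Our second aim is to obtain higher polynomial orders for the constraint sets that occur in practice.

The paper makes three contributions.
\begin{itemize}
\item Under the hypotheses of \cite{ZCHL}, we prove $\sqrt N\,\err_N\to0$ and $\sum_N\err_N^2<\infty$ (Theorem \ref{main}). To our knowledge this is new even for stochastic differential equations (SDEs) with Lipschitz coefficients.
\item We prove order $3/5$ for semialgebraic data (Theorem \ref{semialg}). For smooth data and polyhedral $K$ we prove order $3/4$, and order $1$ for an adaptive scheme (Theorems \ref{poly} and \ref{adapt}). No transversality is assumed.
\item We show that square summability and the orders $3/4$ and $1$ are optimal (Theorem \ref{lower}). We do not know whether $3/5$ is optimal.
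\end{itemize}

Section 2 collects notation and basic lemmas. Section 3 proves square summability, Section 4 the higher orders, and Section 5 the lower bounds. Section 6 returns to the two models of \cite{ZCHL}.

\section{Preliminaries}

We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $P_K$ for the projection onto $K$. The Brownian motion is defined on $[0,\infty)$, and $(\cF_t)$ is its augmented filtration. The letters $C$ and $\kappa$ denote positive constants that may change from line to line and never depend on step sizes. The letter $\zeta$ denotes a standard normal variable.

The following is Assumption 4.1 of \cite{ZCHL}, with the adaptedness of $F$ made explicit. It is in force throughout.

\begin{assumption}\label{A}
Each $F(t,\cdot,x,u)$ is $\cF_t$-measurable, and there are $L,\mu>0$ such that, outside a null set,
\begin{itemize}
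\item[(i)] each $H\in\{f,g,F\}$ satisfies $\|H(t,x,u)-H(t',x',u')\|\le L(|t-t'|+\|x-x'\|+\|u-u'\|)$;
\item[(ii)] $\langle F(t,x,u)-F(t,x,u'),u-u'\rangle\ge\mu\|u-u'\|^2$,
\end{itemize}
for all $t,t'\in[0,T]$, $x,x'\in\R^n$ and $u,u'\in\R^m$.
\end{assumption}

We suppress $\omega$, and extend the data to $t>T$ by their values at $T$. A \emph{Lipschitz field} is a vector-valued random function of $(t,x)\in[0,\infty)\times\R^n$ that is adapted and Lipschitz in $(t,x)$ with a deterministic constant. Since $\cF_0$ is trivial, such a field is bounded by $C(1+\|x\|)$ for $t\le 9T$.

\begin{lm}\label{basic}
The VI in \eqref{sdvi} has a unique solution $S(t,x)$ for each $(t,x)$, and $S,b,\sigma$ are Lipschitz fields. The unique solution of \eqref{sdvi} is given by $dx=b(t,x)dt+\sigma(t,x)dB$ and $u(t)=S(t,x(t))$. Put $\sigma_t=\sigma(t,x(t))$. For each $p\ge2$ we have $\E\sup_{t\le9T}\|x(t)\|^p\le C$ and, for $0\le r\le t\le 9T$,
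\begin{equation}\label{incr}
\|x(t)-x(r)\|_p+\|\sigma_t-\sigma_r\|_p\le C\sqrt{t-r},\qquad
\|x(t)-x(r)-\sigma_r(B_t-B_r)\|_p\le C(t-r).
\end{equation}
\end{lm}

\begin{proof}
The solutions of the VI are the fixed points of the contraction $u\mapsto P_K(u-\mu L^{-2}F(t,x,u))$. Iterating it shows that $S$ exists, is unique and is adapted. For $u=S(t,x)$ and $u'=S(t',x')$, the two VIs give
\[
\mu\|u-u'\|^2\le\langle F(t',x',u')-F(t,x,u'),u-u'\rangle .
\]
So $S$ is Lipschitz with constant $L/\mu$. Existence, uniqueness, the moment bound and the first estimate in \eqref{incr} are now standard facts on Lipschitz SDEs. The second estimate follows by applying the Burkholder--Davis--Gundy (BDG) inequality to $\int_r^t(\sigma_s-\sigma_r)dB_s$.
\end{proof}

For a vector-valued Lipschitz function $\psi$ on $\R^l$ and $\tau>0$, put
\[
A_\tau(\psi)=\min_{\ell\ \rm affine}\E\|\psi(B_\tau)-\ell(B_\tau)\|^2 .
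\]

\begin{lm}\label{gauss}
Let $\xi=\psi(B_\tau)$, and let $U,V$ be independent $N(0,\frac\tau2I)$ vectors. Then
\begin{align}
A_\tau(\psi)&\le4\E\|\xi-\E(\xi|\cF_{\tau/2})\|^2-2\E\|\xi-\E\xi\|^2,\label{g1}\\
A_\tau(\psi)&\le\E\|\psi(U+V)+\psi(U-V)-2\psi(U)\|^2.\label{g2}
\end{align}
\end{lm}

\begin{proof}
Expand $\xi=\sum_{k\ge0}\xi_k$ in Hermite polynomials, grouped by total degree, and put $p_k=\E\|\xi_k\|^2$. Then $A_\tau(\psi)=\sum_{k\ge2}p_k$. The variables $\E(\xi_k|\cF_{\tau/2})$ are orthogonal, with second moments $2^{-k}p_k$. Hence the right side of \eqref{g1} equals
\[
Q:=\sum_{k\ge1}(2-4\cdot2^{-k})p_k\ge\sum_{k\ge2}p_k .
\]
Next let $\eta=\psi(U+V)+\psi(U-V)$. Its two summands are independent copies of $\xi$ with the same conditional expectation given $U$. Therefore
\[
\E\|\eta-2\psi(U)\|^2\ge\E\|\eta-\E(\eta|U)\|^2=2\sum_{k\ge1}p_k-4\sum_{k\ge1}2^{-k}p_k=Q.\qedhere
\]
\end{proof}

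\begin{lm}\label{parts}
Let $0=\theta_0\le\theta_1\le\dots\le T$ be stopping times that reach $T$ after finitely many steps, with $\theta_{k+1}-\theta_k\le h$. Suppose that $\theta_{k+1}$ and the matrix $\Lambda_k$ are $\cF_{\theta_k}$-measurable, and that $\E\sup_k\|\Lambda_k\|^4\le C$. Define $k(s)$ by $\theta_{k(s)}\le s<\theta_{k(s)+1}$. Then
\[
Z_t=\int_0^t\Lambda_{k(s)}(B_s-B_{\theta_{k(s)}})ds\quad\text{satisfies}\quad\E\sup_{t\le T}\|Z_t\|^2\le Ch^2.
\]
\end{lm}

\begin{proof}
For $t<T$, integration by parts on each step gives
\[
Z_t=\int_0^t(\theta_{k(s)+1}-s)\Lambda_{k(s)}dB_s-(\theta_{k(t)+1}-t)\Lambda_{k(t)}(B_t-B_{\theta_{k(t)}}).
\]
Apply Doob's inequality to the first term. The second is bounded by $2h\sup_k\|\Lambda_k\|\sup_{t\le T}\|B_t\|$.
\end{proof}

\section{Square summability of the errors for SDVI}

This section proves the main result by means of three lemmas. Write $\varphi=(b,\sigma)$ and set
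\[
\psi_r(z)=\varphi(r,x(r)+\sigma_rz)\quad(z\in\R^l),\qquad
\beta(r,\tau)=\E A_\tau(\psi_r),\qquad \beta(\tau)=\int_0^T\beta(r,\tau)dr .
\]
Here $A_\tau$ is applied to $\psi_r$ for fixed $\omega$. Thus $\beta$ measures how far the coefficients are from being affine along the noise directions, at spatial scale $\sqrt\tau$. The Lipschitz property gives at once
\begin{equation}\label{trivial}
\beta(r,\tau)\le C\tau .
\end{equation}
The first lemma improves this on average over scales. It is an analogue, along the solution, of Dorronsoro's square function estimate for affine approximation \cite{Do}. It does not require $x(r)$ to have a density.

\begin{lm}\label{square}
$\displaystyle\int_0^{8T}\beta(\tau)\frac{d\tau}{\tau^2}\le C$.
\end{lm}

\begin{proof}
Fix $t\in(0,9T]$, let $Y=\varphi(t,x(t))$, and define
\[
v(\tau)=\frac1\tau\E\|Y-\E(Y|\cF_{t-\tau})\|^2,\qquad0<\tau\le t.
\]
Comparing $Y$ with $\varphi(t-\tau,x(t-\tau))$ and using \eqref{incr}, we see that $0\le v\le C$.

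Let $r=t-\tau$ and $\xi=\psi_r(B_t-B_r)$. By \eqref{incr}, $\|Y-\xi\|_2\le C\tau$. For $\theta\in\{\tau/2,\tau\}$, the numbers $\|\xi-\E(\xi|\cF_{t-\theta})\|_2$ and $\sqrt{\theta v(\theta)}$ therefore differ by at most $C\tau$, and so
\[
\Big|\E\|\xi-\E(\xi|\cF_{t-\theta})\|^2-\theta v(\theta)\Big|\le C\tau^{3/2}.
\]
The function $\psi_r$ is $\cF_r$-measurable. Applying \eqref{g1} conditionally on $\cF_r$ yields
\[
\beta(t-\tau,\tau)\le2\tau\big[v(\tau/2)-v(\tau)\big]+C\tau^{3/2}.
\]
The main term telescopes: for $0<\varepsilon<t$,
\[
\int_\varepsilon^t\big[v(\tau/2)-v(\tau)\big]\frac{d\tau}\tau
=\int_{\varepsilon/2}^{\varepsilon}v(\tau)\frac{d\tau}\tau-\int_{t/2}^tv(\tau)\frac{d\tau}\tau\le C\log2 .
\]
By monotone convergence, $\int_0^t\beta(t-\tau,\tau)\tau^{-2}d\tau\le C$. Integrate over $t\in(0,9T]$ and substitute $r=t-\tau$. The resulting domain contains $[0,T]\times(0,8T]$.
\end{proof}

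For $s\in[t_i,t_{i+1})$ put $\hat s=t_i$, and define
\begin{align*}
D^j\varphi(t,y)&=h^{-1/2}\big[\varphi(t,y+\sqrt h\,\sigma(t,y)e_j)-\varphi(t,y)\big],\\
\varphi_h(s,y)&=\varphi(\hat s,y)+\sum_{j=1}^lD^j\varphi(\hat s,y)(B^j_s-B^j_{\hat s}),\qquad
R(s)=\varphi(s,x(s))-\varphi_h(s,x(\hat s)).
\end{align*}
We write $\varphi_h=(b_h,\sigma_h)$ and $R=(R^b,R^\sigma)$.

\begin{lm}\label{resid}
For every $\tau\in[4h,8h]$, $\ \E\int_0^T\|R(s)\|^2ds\le C(h^2+\beta(\tau))$.
\end{lm}

\begin{proof}
Since $\|D^j\varphi(t,y)\|\le C(1+\|y\|)$, we always have $\E\|R(s)\|^2\le Ch$. So the times $s<2h$ contribute at most $Ch^2$.

Let $s\ge2h$ and $r=s-2h$, so that $h<\hat s-r\le2h$. Put
\[
z_*=B_s-B_r,\qquad z_0=B_{\hat s}-B_r,\qquad z_j=z_0+\sqrt h\,e_j,\qquad\eta_j=h^{-1/2}(B^j_s-B^j_{\hat s}).
\]
For a function $\psi$ on $\R^l$ let
\[
\mathcal L\psi=\psi(z_*)-\psi(z_0)-\sum_{j=1}^l\eta_j\big[\psi(z_j)-\psi(z_0)\big].
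\]
By \eqref{incr}, the variables
\[
\varphi(s,x(s))-\psi_r(z_*),\qquad\varphi(\hat s,x(\hat s))-\psi_r(z_0),\qquad\varphi(\hat s,x(\hat s)+\sqrt h\,\sigma_{\hat s}e_j)-\psi_r(z_j)
\]
have $L^2$ norms at most $Ch$. Each $\eta_j$ is independent of $\cF_{\hat s}$, and $\E\eta_j^2\le1$. Hence $\|R(s)-\mathcal L\psi_r\|_2\le Ch$.

The operator $\mathcal L$ vanishes on affine functions. Thus $\mathcal L\psi_r=\mathcal L(\psi_r-\ell_r)$, where $\ell_r$ is the $\cF_r$-measurable minimizer in $A_\tau(\psi_r)$. Each of $z_*,z_0,\dots,z_l$ is independent of $\cF_r$ and has a law $N(a,\theta I)$ with $\|a\|^2\le h$ and $h\le\theta\le2h$. The density of such a law with respect to $N(0,\tau I)$ is at most
\[
8^{l/2}\exp\Big(-\frac{\|z-a\|^2}{4h}+\frac{\|z\|^2}{8h}\Big)\le8^{l/2}e^{1/4}.
\]
Using the independence of $\eta_j$ again, we get $\E\|\mathcal L\psi_r\|^2\le C\beta(r,\tau)$. Therefore $\E\|R(s)\|^2\le C(h^2+\beta(s-2h,\tau))$, and we integrate in $s$.
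\end{proof}

\begin{lm}\label{stab}
For every $\tau\in[4h,8h]$, $\ \err_N^2\le C(h^2+\beta(\tau))$.
\end{lm}

\begin{proof}
The scheme reads $dx_h(s)=b(\hat s,x_h(\hat s))ds+\sigma_h(s,x_h(\hat s))dB_s$. By induction over the steps, $\E\sup_t\|x_h(t)\|^2<\infty$. We have
\begin{align*}
x(t)-x_h(t)&=\int_0^t\big[b(\hat s,x(\hat s))-b(\hat s,x_h(\hat s))\big]ds
+\int_0^t\big[\sigma_h(s,x(\hat s))-\sigma_h(s,x_h(\hat s))\big]dB_s\\
&\quad+\int_0^tR^b(s)ds+\int_0^tR^\sigma(s)dB_s+Z_t,
\end{align*}
where $Z_t=\sum_j\int_0^tD^jb(\hat s,x(\hat s))(B^j_s-B^j_{\hat s})ds$. Lemma \ref{parts} gives $\E\sup_t\|Z_t\|^2\le Ch^2$.

The map $D^j\sigma(t,\cdot)$ has Lipschitz constant at most $Ch^{-1/2}$, and it is multiplied by an independent increment of variance at most $h$. Hence
\[
\E\|\sigma_h(s,x(\hat s))-\sigma_h(s,x_h(\hat s))\|^2\le C\E\|x(\hat s)-x_h(\hat s)\|^2 .
\]
The inequalities of Doob and Gronwall now give
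\[
\E\sup_{t\le T}\|x(t)-x_h(t)\|^2\le C\Big(h^2+\E\int_0^T\|R(s)\|^2ds\Big).
\]
We conclude by Lemma \ref{resid} and the bound $\|u(t)-u_h(t)\|\le(L/\mu)\|x(t)-x_h(t)\|$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{main}
Under Assumption \ref{A}, scheme \eqref{scheme} satisfies
\[
\lim_{N\to\infty}\sqrt N\,\err_N=0\qquad\text{and}\qquad
\sum_{N=1}^\infty\err_N^2\le\sum_{k=0}^\infty2^k\max_{2^k\le N<2^{k+1}}\err_N^2\le C .
\]
The constant depends only on $T,l,L,\mu,\|x_0\|$ and the norms of $S,b,\sigma$ at $(0,0)$.
\end{theorem}

\begin{proof}
Averaging Lemma \ref{stab} over $\tau\in[4h,8h]$ gives
\[
N\err_N^2\le\frac CN+C\int_{4T/N}^{8T/N}\beta(\tau)\frac{d\tau}{\tau^2}.
\]
The right side tends to zero by Lemma \ref{square}. For $2^k\le N<2^{k+1}$ the range of integration lies in $(2^{1-k}T,2^{3-k}T]$, and each $\tau$ belongs to at most two of these intervals. Summing over $k$ and using Lemma \ref{square} again proves the second claim. All constants used depend only on the listed quantities.
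\end{proof}

\begin{remark}\rm
The theorem also lowers the cost of computing expectations. Let $l=1$, let $F$ be nonrandom, and put $P_k=\Phi(x_h(T),u_h(T))$ for $N=2^k$, where $\Phi$ is Lipschitz. With $P_{-1}=0$ we get $\sum_k2^k\Var(P_k-P_{k-1})\le C$. Take $\lceil\varepsilon^{-2}2^{-k}\rceil$ independent samples of $P_k-P_{k-1}$ on each level with $2^k\le\varepsilon^{-2}$. The resulting multilevel Monte Carlo estimator of $\E\Phi(x(T),u(T))$ has root mean square error $O(\varepsilon)$ and solves $O(\varepsilon^{-2}|\log\varepsilon|)$ VIs. The standard bound for the Euler scheme is $O(\varepsilon^{-2}|\log\varepsilon|^2)$ \cite{Gi}.
\end{remark}

\section{Higher orders of convergence for structured SDVI}

By Lemma \ref{stab}, any power bound on $\beta(\tau)$ gives an order of convergence. We derive such bounds in two settings, and then construct an adaptive scheme. From now on constants may depend on all the data.

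\subsection{Semialgebraic data}

The next result covers, for example, balls, second-order cones and semidefinite cones. The maps $f,g,F$ need not be differentiable.

\begin{theorem}\label{semialg}
Suppose, in addition to Assumption \ref{A}, that $F$ is nonrandom and that $K,f,g,F$ are semialgebraic. Then $\err_N\le CN^{-3/5}$.
\end{theorem}

\begin{proof}
We use three standard facts \cite{vdD}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic function of one variable is $C^2$ outside a finite set. The fibres of a semialgebraic family of sets have a bounded number of connected components.

By the first fact, $S$ and $\varphi$ are semialgebraic. Apply the other two facts to the set where a component of $\lambda\mapsto\varphi(t,y+\lambda w)$ is not $C^2$, and to the sets where its second derivative has a given sign. This splits $\R$ into intervals of convexity or concavity, whose number is bounded uniformly in $(t,y,w)$. The first derivative is bounded by $C\|w\|$, so the second derivative is a measure of mass at most $C\|w\|$. Write $\Delta_w\psi(y)=\psi(y+w)+\psi(y-w)-2\psi(y)$. A second difference is the convolution of the second derivative with a hat function, so
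\begin{equation}\label{line}
\int_\R\|\Delta_w\varphi(t,\cdot)(y+\lambda w)\|^2d\lambda\le C\|w\|\int_\R\|\Delta_w\varphi(t,\cdot)(y+\lambda w)\|d\lambda\le C\|w\|^2 .
\end{equation}

Let $\tau\le1$, $\delta=\tau^{3/5}$ and $\delta\le r\le T$. Take $U,V$ as in Lemma \ref{gauss}, independent of $B$, and put $W=B_r-B_{r-\delta}$. For $z\in\{U,U\pm V\}$, \eqref{incr} gives
\[
\|\psi_r(z)-\psi_{r-\delta}(W+z)\|_2\le C(\delta+\sqrt{\delta\tau})\le C\delta .
\]
Hence \eqref{g2} yields $\beta(r,\tau)\le C\delta^2+2\E\|\Delta_V\psi_{r-\delta}(W+U)\|^2$.

Write $W+U=U^\perp+\lambda V$ with $U^\perp\perp V$. Given $\cF_{r-\delta}$, $V$ and $U^\perp$, the variable $\lambda$ has a density bounded by $\|V\|\delta^{-1/2}$. Applying \eqref{line} with $w=\sigma_{r-\delta}V$, we obtain
\[
\beta(r,\tau)\le C(\delta^2+\tau^{3/2}\delta^{-1/2})\le C\tau^{6/5}.
\]
For $r<\delta$, and for $\tau>1$, use \eqref{trivial}. Thus $\beta(\tau)\le C\tau^{6/5}$, and Lemma \ref{stab} applies.
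\end{proof}

\subsection{Polyhedral constraints on a uniform grid}

\begin{assumption}\label{P}
$K=\{u:\langle a_q,u\rangle\le d_q,\ q=1,\dots,p\}$ for some $p\ge0$. The maps $f,g,F$ are differentiable in $(x,u)$, and their derivatives are Lipschitz in $(x,u)$ uniformly in $(t,\omega)$.
\end{assumption}

Call a possibly empty set $I\subset\{1,\dots,p\}$ a \emph{basis} if the vectors $a_q$, $q\in I$, are linearly independent. Let $S_I(t,x)$ solve the VI on the affine space $\{u:\langle a_q,u\rangle=d_q,\ q\in I\}$. Define the multipliers and slacks $c_{I,q}(t,x)$ by
\[
F(t,x,S_I)+\sum_{q\in I}c_{I,q}\,a_q=0,\qquad c_{I,q}=d_q-\langle a_q,S_I\rangle\quad(q\notin I).
\]
Let $\mathcal C$ be the finite family of all $c_{I,q}$, and put $\varphi_I=(b_I,\sigma_I)=(f,g)(t,x,S_I)$. Call $I$ \emph{admissible} at $(t,x)$ if $c_{I,q}(t,x)\ge0$ for all $q$; then $S=S_I$ at that point. By the Karush--Kuhn--Tucker conditions and Carath\'eodory's theorem for cones, every point has an admissible basis. We write $\nabla$ for the derivative in $x$.

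\begin{lm}\label{pieces}
Under Assumptions \ref{A} and \ref{P}, all $\varphi_I$ and $c_{I,q}$ are Lipschitz fields whose $x$-derivatives are uniformly Lipschitz in $x$. If $I$ is admissible at $(t,x)$, then for all $w\in\R^n$
\[
\|\varphi(t,x+w)-\varphi(t,x)-\nabla\varphi_I(t,x)w\|\le C\|w\|^2+C\sum_q\big(|\nabla c_{I,q}(t,x)w|-c_{I,q}(t,x)\big)^+ .
\]
\end{lm}

\begin{proof}
By Lemma \ref{basic}, $S_I$ is a Lipschitz field. Let the columns of $H$ be an orthonormal basis of $\{a_q:q\in I\}^\perp$; if this space is trivial, $S_I$ is constant. The implicit function theorem gives $\nabla S_I=-H(H^\top F_uH)^{-1}H^\top F_x$, and the inverse has operator norm at most $1/\mu$. So $\nabla S_I$ is Lipschitz in $x$, and the first claim follows by composition.

Next we show that, at every point and for every basis,
\begin{equation}\label{eb}
\|S-S_I\|\le C\sum_qc_{I,q}^- .
\end{equation}
We use two known facts, whose short proofs we include.

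The first is the error bound of \cite[Theorem 2.3.3]{FP}. For $v\in\R^m$ put $\rho=v-P_K(v-F(v))$. Adding the VIs for this projection and for $S$ gives $\langle F(v)-F(S)-\rho,v-S-\rho\rangle\le0$. Hence $\mu\|v-S\|\le(1+L)\|\rho\|$.

The second is Lipschitz dependence of projections on the right-hand side (compare \cite{Yen}). For $\delta\in\R_+^p$ and $\lambda\in[0,1]$, let $K^\lambda$ be the polyhedron with right-hand sides $d_q+\lambda\delta_q$. Fix $z$. For each basis, the candidate for $P_{K^\lambda}z$ is affine in $\lambda$ with slope at most $C\|\delta\|$, and its multipliers and slacks are affine in $\lambda$. So each basis is admissible on a closed, possibly empty, interval. These intervals cover $[0,1]$, whence $\|P_{K^1}z-P_Kz\|\le C\|\delta\|$.

Now take $\delta_q=c_{I,q}^-$ for $q\notin I$, $\delta_q=0$ for $q\in I$, and $z=S_I+\sum_{q\in I}c_{I,q}^+a_q$. Then $S_I=P_{K^1}z$ and $z-(S_I-F(S_I))=\sum_{q\in I}c_{I,q}^-a_q$. So for $v=S_I$ we have $\|\rho\|\le C\sum_qc_{I,q}^-$, which proves \eqref{eb}.

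By \eqref{eb}, $\|\varphi-\varphi_I\|\le C\sum_qc_{I,q}^-$ at $(t,x+w)$. Expanding $\varphi_I$ and $c_{I,q}$ to first order at $x$ completes the proof.
\end{proof}

\begin{theorem}\label{poly}
Under Assumptions \ref{A} and \ref{P}, $\err_N\le CN^{-3/4}$.
\end{theorem}

\begin{proof}
For $a\in\R$ and $s\ge0$, symmetry gives $\E(s|\zeta|-|a|)^+=\E|a+s\zeta|-|a|$. Also, $|z|$ times the density of $\zeta$ is at most twice the density of $\sqrt2\zeta$. Hence
\begin{equation}\label{tanaka}
\E\big[(s|\zeta|-|a|)^+\big]^2\le s\,\E\big[|\zeta|(s|\zeta|-|a|)^+\big]\le2s\big(\E|a+\sqrt2s\zeta|-|a|\big).
\end{equation}
Let $\tau=4h$, $r\le T$ and $r'=r+2\tau\le9T$. Put $w_r=(1+\|x(r)\|^2)^{1/2}$ and $Y_r=\sum_{c\in\mathcal C}|c(r,x(r))|$. Use Lemma \ref{pieces}, and then \eqref{tanaka} with $s=\sqrt\tau\|\nabla c\,\sigma_r\|\le C\sqrt\tau\,w_r$. With $c$ and $\nabla c$ evaluated at $(r,x(r))$, this gives
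\[
\beta(r,\tau)\le C\tau^2+C\sqrt\tau\;\E\Big[w_r\sum_{c\in\mathcal C}\big(|c+\nabla c\,\sigma_r(B_{r'}-B_r)|-|c|\big)\Big].
\]
By Taylor's formula and \eqref{incr}, $c+\nabla c\,\sigma_r(B_{r'}-B_r)$ differs from $c(r',x(r'))$ by at most $C\tau$ in $L^2$. Therefore
\[
\beta(r,\tau)\le C\tau^{3/2}+C\sqrt\tau\;\E[w_r(Y_{r'}-Y_r)].
\]
With $m(r)=\E[w_rY_r]$, we have
\[
\E[w_r(Y_{r'}-Y_r)]=m(r')-m(r)-\E[(w_{r'}-w_r)Y_r]-\E[(w_{r'}-w_r)(Y_{r'}-Y_r)].
\]
The last expectation is $O(\tau)$ by \eqref{incr}. The preceding one is $O(\tau)$ by It\^o's formula for $w$, because $Y_r$ is $\cF_r$-measurable. Finally, $0\le m\le C$ gives $\int_0^T(m(r+2\tau)-m(r))dr\le C\tau$. Thus $\beta(\tau)\le C\tau^{3/2}$, and Lemma \ref{stab} applies.
\end{proof}

\subsection{Polyhedral constraints with adaptive steps}

The idea of shortening the steps near a switching surface comes from \cite{NSS,Ya}. The rule below compares each slack or multiplier with its own volatility, which removes the need for transversality.

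\begin{Al}\label{al}\rm\mbox{}
\begin{itemize}
\item[{\bf Step 0}:] Set $h=T/N$, $\theta_0=0$, $y_0=x_0$ and $k=0$.
\item[{\bf Step 1}:] Solve the VI at $(\theta_k,y_k)$ and select an admissible basis $I$ by a measurable rule. At this point evaluate $c_q=c_{I,q}$ and $s_q=\|\nabla c_{I,q}\,\sigma\|$. Set
\[
\tau_k=\min\Big\{h,\ T-\theta_k,\ \min_{q:\,s_q>0}\frac{h^{1/2}(c_q+h)^{3/2}}{s_q^2}\Big\},\qquad\theta_{k+1}=\theta_k+\tau_k .
\]
\item[{\bf Step 2}:] For $t\in[\theta_k,\theta_{k+1}]$ put $W_t=\sigma(\theta_k,y_k)(B_t-B_{\theta_k})$ and
\[
y(t)=y_k+b(\theta_k,y_k)(t-\theta_k)+W_t+\int_{\theta_k}^t\big[\nabla\sigma_I(\theta_k,y_k)W_s\big]dB_s,\qquad y_{k+1}=y(\theta_{k+1}).
\]
\item[{\bf Step 3}:] If $\theta_{k+1}=T$, stop. Otherwise increase $k$ by one and return to Step 1.
\end{itemize}
\end{Al}

\begin{theorem}\label{adapt}
Under Assumptions \ref{A} and \ref{P}, the number $\nu$ of steps of Algorithm \ref{al} satisfies $\E\nu\le CN$, and
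\[
\E\sup_{t\le T}\big[\|y(t)-x(t)\|^2+\|S(t,y(t))-u(t)\|^2\big]\le CN^{-2}.
\]
\end{theorem}

\begin{proof}
Set $\tau_k=0$ after termination, and write $\E_k=\E(\cdot|\cF_{\theta_k})$. Each $\theta_{k+1}$ is an $\cF_{\theta_k}$-measurable stopping time. So, given $\cF_{\theta_k}$, the increments of $B$ in step $k$ are Gaussian. In that step the drift and diffusion of $y$ are bounded by $C(1+\|y_k\|)(1+\|B_t-B_{\theta_k}\|)$. Induction shows that $\E\sup_{t\le\theta_k}\|y(t)\|^4$ is finite, and the BDG and Gronwall inequalities then give
\begin{equation}\label{mom}
\E\sup_{t\le\theta_k}\|y(t)\|^4\le C\quad\text{uniformly in }k\text{ and }N.
\end{equation}
Moreover, for $\cF_{\theta_k}$-measurable $t\in[\theta_k,\theta_{k+1}]$,
\begin{equation}\label{onestep}
\E_k\big[\|y(t)-y_k-W_t\|^2+\|W_t\|^4\big]\le C(t-\theta_k)^2(1+\|y_k\|^4).
\end{equation}

We first bound the number of steps. Define the convex function $G$ by
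\[
G(0)=G'(0)=0,\qquad G''(z)=h^{1/2}(|z|+h)^{-3/2}.
\]
Then $|G'|\le2$ and $0\le G(z)\le2|z|$. For $c\in\mathcal C$, let $a=c(\theta_k,y_k)$ and $\eta=\sqrt{\tau_k}\,\|(\nabla c\,\sigma)(\theta_k,y_k)\|$. Taylor's formula for $c$ and \eqref{onestep} give
\begin{equation}\label{lyap}
\E_kG(c(\theta_{k+1},y_{k+1}))-G(a)\ge\big[\E_\zeta G(a+\eta\zeta)-G(a)\big]-C\tau_k(1+\|y_k\|^2),
\end{equation}
where $\E_\zeta$ integrates over $\zeta$ only. The bracket is nonnegative by convexity.

Call step $k$ \emph{short} if $\tau_k<\min\{h,T-\theta_k\}$. In a short step, some $c\in\mathcal C$ has $a\ge0$ and $\eta=h^{1/4}(a+h)^{3/4}\le a+h$. On $[a-\eta,a+\eta]$ we then have $G''\ge2^{-3/2}h/\eta^2$. So for this $c$ the bracket is at least
\[
2^{-5/2}h\,\E[\zeta^21_{\{|\zeta|\le1\}}]=\kappa h .
\]
Sum \eqref{lyap} over $c\in\mathcal C$ and $k<j$, and use \eqref{mom} and $\sum_k\tau_k\le T$. This gives
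\[
\kappa h\,\E\#\{k<j:\text{step }k\text{ is short}\}\le C+\sum_{c\in\mathcal C}\E G(c(\theta_j,y_j))\le C .
\]
Let $j\to\infty$. At most $N+1$ steps before termination are not short, so $\E\nu\le CN$.

We now bound the error. For $\theta_k\le t<\theta_{k+1}$, with $I$ the basis of step $k$, put
\[
\tilde R(t)=\varphi(t,y(t))-\varphi(\theta_k,y_k)-\nabla\varphi_I(\theta_k,y_k)W_t .
\]
By Lemma \ref{pieces},
\[
\|\tilde R(t)\|\le C\Big(h+\|y(t)-y_k-W_t\|+\|W_t\|^2+\sum_q(|\nabla c_{I,q}W_t|-c_q)^+\Big).
\]
Fix $t$. The event $\{\theta_k\le t<\theta_{k+1}\}$ belongs to $\cF_{\theta_k}$. On it, $\nabla c_{I,q}W_t$ has the conditional law of $\eta\zeta$ for some $\eta\le h^{1/4}(c_q+h)^{3/4}$. If $c_q\le h$, then $\eta\le2h$. If $c_q>h$, then
\[
\E_\zeta\big[(\eta|\zeta|-c_q)^+\big]^2\le c_q^{-6}\eta^8\,\E\zeta^8\le Ch^2.
\]
Together with \eqref{mom} and \eqref{onestep}, this shows $\E\|\tilde R(t)\|^2\le Ch^2$. Finally,
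\[
y(t)=x_0+\int_0^t\big[b(s,y(s))-\tilde R^b(s)\big]ds+\int_0^t\big[\sigma(s,y(s))-\tilde R^\sigma(s)\big]dB_s-Z_t,
\]
where $Z$ is as in Lemma \ref{parts} with $\Lambda_k=(\nabla b_I\,\sigma)(\theta_k,y_k)$. Subtract the equation for $x$. Lemma \ref{parts} and the inequalities of Doob and Gronwall give $\E\sup_t\|y(t)-x(t)\|^2\le Ch^2$. The estimate for $u$ follows because $S$ is Lipschitz.
\end{proof}

\section{Optimality of the error bounds}

In this section $T=l=1$, $x_0=0$ and $F$ is nonrandom. A \emph{sequential method} evaluates $B$ at points of $[0,1]$ and stops after $\nu<\infty$ evaluations. Each point, the decision to stop, and the output are measurable functions of the values seen so far. Let $\err^{\rm seq}_N$ be the infimum of the $L^2$ errors for $x(1)$ over such methods with $\E\nu\le N$. Let $\err_N^{\rm fix}$ be the infimum over methods that use $N$ deterministic points. Then $\err_N^{\rm seq}\le\err_N^{\rm fix}\le\err_N$, and Algorithm \ref{al} is a sequential method.

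We reduce the lower bounds to the approximation of occupation functionals of $B$, a problem studied in \cite{NO,Alt}. The exponent $3/4$ for indicator functions is known \cite{NO,MY2}, and lacunary series were used for lower bounds with fixed points in \cite{EMY}. To reach every square summable sequence with a Lipschitz function, we stop such a series when its slope becomes large. We need two lemmas.

\begin{lm}\label{bridge}
Let $\psi:\R\to\R$ be Lipschitz, and let $Y$ be a Brownian bridge on $[0,h]$ from $a$ to $a'$, with $|a'-a|\le\sqrt h$. Then, with an absolute constant $\kappa$,
\[
\Var\int_0^h\psi'(Y_t)dt\ge\kappa\sqrt h\min_{\ell\ \rm affine}\int_{a-\sqrt h}^{a+\sqrt h}|\psi-\ell|^2dz .
\]
\end{lm}

\begin{proof}
By scaling and translation, take $h=1$ and $a=0$. Since $Y_t$ has a density for $0<t<1$, mollification and dominated convergence allow us to assume $\psi'\in C_b^\infty$. The function $w(t,z)=\E[\int_t^1\psi'(Y_s)ds\,|\,Y_t=z]$ is then smooth for $t<1$, and
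\begin{equation}\label{pde}
w_t+\tfrac12w_{zz}+\frac{a'-z}{1-t}w_z+\psi'=0 .
\end{equation}
The martingale $w(t,Y_t)+\int_0^t\psi'(Y_s)ds$ has quadratic variation $\int_0^tw_z(s,Y_s)^2ds$. On $Q=(\frac14,\frac34)\times(-1,1)$ the density of $Y_t$ is bounded below, uniformly in $|a'|\le1$. So the variance is at least $\kappa\|w_z\|^2_{L^2(Q)}$.

Fix $\chi\in C_c^\infty(\frac14,\frac34)$ with $\int\chi=1$. For $\eta\in C_c^\infty(-1,1)$, multiply \eqref{pde} by $\chi(t)\eta'(z)$ and integrate by parts. With Poincar\'e's inequality we obtain
\[
\Big|\int\psi\eta''dz\Big|=\Big|\iint_Qw_z\Big(\chi'\eta-\tfrac12\chi\eta''+\frac{a'-z}{1-t}\chi\eta'\Big)dz\,dt\Big|\le C\|w_z\|_{L^2(Q)}\|\eta''\|_{L^2}.
\]
The functions $\eta''$ are dense in the orthogonal complement of the affine functions in $L^2(-1,1)$. The claim follows.
\end{proof}

\begin{lm}\label{cells}
Let $\psi$ be Lipschitz and $X=\int_0^1\psi(B_t)dB_t$. Divide $[0,1]$ into $M$ cells $[t_i,t_{i+1}]$ of length $h=1/M$, and put
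\[
v_i=\Var\Big(\int_{t_i}^{t_{i+1}}\psi'(B_t)dt\,\Big|\,B_{t_i},B_{t_{i+1}}\Big).
\]
Let $\hat X$ be the output of a sequential method, and let $\mathcal U$ be the set of cells with no evaluation point in their interior. Then $\E|X-\hat X|^2\ge\frac14\E\sum_{i\in\mathcal U}v_i$.
\end{lm}

\begin{proof}
By the It\^o--Tanaka formula, $X=\int_0^{B_1}\psi(z)dz-\frac12\int_0^1\psi'(B_t)dt$. For a deterministic set $U$ of cells, let $\mathcal G_U$ be generated by the grid values of $B$ and its paths on the cells outside $U$. With this information one can run the method until it stops or first asks for an interior point of a cell in $U$. Hence $\{\mathcal U=U\}$ and $\hat X1_{\{\mathcal U=U\}}$ are $\mathcal G_U$-measurable. Given $\mathcal G_U$, the paths on the cells in $U$ are independent bridges. Thus
\[
\E\big[|X-\hat X|^21_{\{\mathcal U=U\}}\big]\ge\E\big[\Var(X|\mathcal G_U)1_{\{\mathcal U=U\}}\big]=\tfrac14\E\Big[1_{\{\mathcal U=U\}}\sum_{i\in U}v_i\Big].
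\]
Now sum over $U$.
\end{proof}

\begin{theorem}\label{lower}
Each of the following bounds holds, for all $N\ge1$, for some SDVI with $n=2$ and affine $f,g,F$ that satisfies Assumption \ref{A}:
\begin{itemize}
\item[(i)] $\err_N^{\rm seq}\ge\kappa\varepsilon_N$, where $(\varepsilon_N)$ is any prescribed positive nonincreasing sequence with $\sum_N\varepsilon_N^2<\infty$;
\item[(ii)] $\err_N^{\rm fix}\ge\kappa N^{-3/4}$, with $K=[0,\infty)$;
\item[(iii)] $\err_N^{\rm seq}\ge\kappa N^{-1}$, with $K=\R$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) \emph{Choice of coefficients.} There is an absolute constant $p_0\in(0,1)$ such that
\begin{equation}\label{p0}
\mathbb P\big(B_t\in E,\ |B_{t+h}-B_t|\le\sqrt h\big)\ge p_0
\end{equation}
for all $t\in[\frac12,1]$, $h>0$ and Borel sets $E\subset[0,1]$ of measure at least $\frac12$. For $k\ge1$ let $N_k$ be the least integer greater than $p_0256^{k-1}/4$; thus $N_1=1$. By Cauchy condensation, $(16^k\varepsilon_{N_k})_k$ is square summable. By Young's inequality, so is
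\[
\gamma_k=\kappa_0\sum_{j\ge k}2^{k-j}16^j\varepsilon_{N_j}.
\]
Choose $\kappa_0>0$ so that $\sum_k\gamma_k^2\le\frac12$. Note that $\gamma_{k+1}\le2\gamma_k$ and $\gamma_k\ge\kappa_016^k\varepsilon_{N_k}$.

\emph{A Lipschitz function.} Let $T_k(z)=\operatorname{dist}(z,16^{-k}\mathbb Z)$. The derivatives $T_k'$ are independent symmetric signs under Lebesgue measure on $[0,1]$. Put
\[
E_k=\Big\{z\in[0,1]:\Big|\sum_{j\le i}\gamma_jT_j'(z)\Big|\le1\ \text{for all }i<k\Big\},\qquad
\psi_0=\sum_{k\ge1}\gamma_kT_k1_{E_k}.
\]
Up to endpoints, $E_k$ is a union of intervals between consecutive points of $16^{-k}\mathbb Z$. Kolmogorov's inequality gives $|E_k|\ge\frac12$. Each term of the series is continuous and piecewise affine. The derivative of a partial sum is a sum stopped on leaving $[-1,1]$, so it is bounded by $2$. Hence $\psi_0$ is $2$-Lipschitz, and it vanishes outside $(0,1)$.

Let $J$ be one of the intervals of length $16^{-k}$ forming $E_k$. On $J$ the terms with index below $k$ are affine. The $k$th term is a symmetric tent of height $H=\gamma_k16^{-k}/2$, whose root mean square distance from the affine functions is $H/\sqrt{12}$. The remaining terms have sum between $0$ and $H\sum_{i\ge1}8^{-i}=H/7$. Since $1/\sqrt{12}>1/7$, the function $\psi(z)=z/2+\psi_0(z)/8$ satisfies
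\begin{equation}\label{rough}
\min_{\ell\ \rm affine}\int_J|\psi-\ell|^2dz\ge\kappa\gamma_k^216^{-3k},\qquad \tfrac14\le\psi'\le\tfrac34 .
\end{equation}

\emph{The convex set.} Put $\Theta(s)=1+\int_0^s(\psi^{-1}(r)-r)dr$. Then $\Theta\ge1$, $\frac13\le\Theta''\le3$ a.e., and $\Theta'(s)=s$ outside $(0,\frac12)$. On $(0,\frac12)$ we have $2\Theta\Theta''-(\Theta')^2\ge\frac23-\frac14$. On each of the two remaining half-lines this expression equals $2\Theta(s)-s^2$, a positive constant. So $\sqrt{2\Theta}$ is convex, and
\[
K=\{u\in\R^2:u_2\ge\sqrt{2\Theta(u_1)}\}
\]
is closed and convex. The first coordinate of $P_K(z,0)$ minimizes $\frac12(u_1-z)^2+\Theta(u_1)$, and therefore equals $\psi(z)$. Consider the SDVI on $K$ given by
\[
dx_1=dB,\qquad dx_2=u_1dB,\qquad F(x,u)=u-(x_1,0).
\]
Its solution has $x_2(1)=\int_0^1\psi(B_t)dB_t$.

\emph{The lower bound.} Given $N$, choose $k$ with $N_k\le N<N_{k+1}$, and take $M=256^k$ in Lemma \ref{cells}. Then $\sqrt h=16^{-k}$ and $N\le p_0M/4$. Call cell $i$ \emph{good} if $B_{t_i}\in E_k$ and $|B_{t_{i+1}}-B_{t_i}|\le\sqrt h$. For a good cell, $[B_{t_i}-\sqrt h,B_{t_i}+\sqrt h]$ contains an interval $J$ as above. So Lemma \ref{bridge} and \eqref{rough} give $v_i\ge\kappa\gamma_k^2h^2$.

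By \eqref{p0}, the expected number of good cells is at least $p_0M/2$. At most $\nu$ cells lie outside $\mathcal U$. Hence the expected number of good cells in $\mathcal U$ is at least $p_0M/4$, and Lemma \ref{cells} gives
\[
(\err_N^{\rm seq})^2\ge\kappa\gamma_k^2256^{-k}\ge\kappa\kappa_0^2\varepsilon_{N_k}^2\ge\kappa\kappa_0^2\varepsilon_N^2 .
\]

(ii) Take $dx_1=dB$, $dx_2=u\,dB$ and $F=u-x_1$, so that $\psi(z)=z^+$. With $M=2N$, the set $\mathcal U$ is deterministic and has at least $N$ elements. For each cell, the event $\{|B_{t_i}|\le\sqrt h/2,\ |B_{t_{i+1}}-B_{t_i}|\le\sqrt h\}$ has probability at least $\kappa\sqrt h$. On it, Lemma \ref{bridge} gives $v_i\ge\kappa h^2$. Hence $(\err_N^{\rm fix})^2\ge\kappa Nh^{5/2}$.

(iii) Take $dx_1=dB$, $dx_2=u\,dt$ and $F=u-x_1$. This is the classical example $x_2(1)=\int_0^1B_tdt$. Each cell has conditional variance $h^3/12$. The argument of Lemma \ref{cells} with $M=2N$ gives $(\err_N^{\rm seq})^2\ge Nh^3/12$.
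\end{proof}

\begin{remark}\rm
By Theorems \ref{main} and \ref{lower}(i), a positive nonincreasing sequence is, up to a constant, a lower bound for the minimal errors of some SDVI of this section if and only if it is square summable. For example, $N^{-1/2}\log^{-a}(N+1)$ with $a\ge0$ is such a bound exactly when $a>\frac12$. In particular, Assumption \ref{A} alone yields no polynomial order above $\frac12$.
\end{remark}

\section{Two applications}

We apply the results to the two models of \cite[Section 5]{ZCHL}, for which that paper gives order $1/2$. Both have $l=1$, so both schemes need only increments of $B$.

\subsection{A circuit with diodes}

The state $x\in\R^2$ consists of an inductor current and a capacitor voltage, and $u\in\R^4$ describes four diodes. The maps $f$ and $g$ are affine in $(x,u)$, with smooth forcing in $t$. Moreover,
\[
F=Qx+(\epsilon I+J)u,\qquad J^\top=-J,\quad\epsilon>0,\qquad K=[-10,10]^2\times[0,20]^2 .
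\]
Assumptions \ref{A} and \ref{P} hold with $\mu=\epsilon$. Since $g$ depends on $u$, the diffusion coefficient has kinks in general. For every fixed $\epsilon>0$ and all noise parameters, scheme \eqref{scheme} has order $3/4$ with two VIs per step. Algorithm \ref{al} has order $1$ in the expected number of steps.

\subsection{A bridge with an asymmetric restoring force}

With damping $\gamma\ge0$ and noise level $k\ge0$, the model is
\[
dx_1=x_2dt,\qquad dx_2=\big(-\tfrac25x_1-\gamma x_2-\tfrac1{10}u+\sin4t\big)dt+k\,dB_t,\qquad0\le u\perp u+3x_1\ge0 .
\]
Here $\sigma=(0,k)^\top$ is constant and $\mathcal C=\{3x_1,-3x_1\}$. Thus $\nabla c\,\sigma=0$: the noise is everywhere tangent to the switching line, a case excluded in \cite{Ra}. Algorithm \ref{al} takes only steps of length $h$, and its correction term vanishes. By Theorem \ref{adapt}, the Euler scheme of \cite{ZCHL} therefore has order $1$ for this model, uniformly in time for $x$ and at the grid points for $u$.

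\end{document}
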